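\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\MSPE}{\mathrm{MSPE}}
\newcommand{\mspe}{\mathrm{mspe}_D}
\newcommand{\Y}{\hat Y_i^{\mathrm{EB}}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}

\title{Exactly Unbiased and Conditionally Optimal MSPE Estimation in the Transformed Fay--Herriot Model with Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive, skewed small area quantities are commonly predicted from a Fay--Herriot model on the log scale, often with covariates that are themselves survey estimates. For this model, Mosaferi, Ghosh and Steorts proposed an empirical Bayes (EB) predictor and stated that its mean squared prediction error (MSPE) can be estimated with bias $O(m^{-1})$, where $m$ counts the areas. We construct an estimator of the MSPE whose bias is exactly zero for every $m$. Conditionally on the area's direct estimate, the bias of the same estimator is at most $C\exp(-cm\kappa^2)$, where $\kappa$ is the smallest eigenvalue of the second moment matrix of the unobserved covariates. The value of $\kappa$ need not be known and may tend to zero. We prove that no estimator with bounded second moment improves the order $m\kappa^2$ of the exponent. We also prove that no estimator with vanishing conditional bias has a smaller asymptotic conditional variance.
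\end{abstract}

\section{Introduction}

Payrolls, harvests and farm expenditures are positive and right skewed, and survey organizations must report them for domains with few sampled units. A standard approach fits the model of Fay and Herriot (1979) to the logarithms of the direct estimates and then transforms back (Slud and Maiti (2006)). The covariates often come from a second survey and carry their own sampling error (Ybarra and Lohr (2008)). Mosaferi, Ghosh and Steorts (2021) combined these two features. Each published prediction needs an estimate of its MSPE, and that estimate is the subject of this paper.

\subsection{Unconditional and Conditional Accuracy}

An MSPE estimator should be correct on average over all data sets. It should also be correct given the direct estimate of the area in question. The second requirement matters on the original scale, where the prediction error grows with the direct estimate, and Mosaferi, Ghosh and Steorts (2021) define the MSPE conditionally.

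Measurement error causes two difficulties. The MSPE depends on the true covariate of the area, which cannot be estimated consistently. In addition, the regression coefficient is poorly identified when the true covariates vary little relative to their errors.

\subsection{Our Contribution}

Let $\kappa$ measure the strength of the true covariates, as in Eq.~(\ref{eq:kappa}). For the EB predictor of Mosaferi, Ghosh and Steorts (2021), we give a single MSPE estimator with three properties.
\begin{itemize}
\item[1)] It is exactly unbiased, for every $m$ and every parameter value (Theorem~\ref{thm:main}).
\item[2)] Its conditional bias is at most $C\exp(-cm\kappa^2)$ (Theorem~\ref{thm:main}). The order of this exponent is optimal (Theorem~\ref{thm:lower}).
\item[3)] Its conditional variance is asymptotically the smallest possible (Theorem~\ref{thm:var}).
\end{itemize}
The second property locates a threshold at $\kappa\asymp\sqrt{\log m/m}$. Above a large multiple of this value, the conditional bias is smaller than a prescribed power of $m^{-1}$. Below a small multiple, even $O(m^{-1})$ is impossible with a bounded second moment.

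Sec.~\ref{sec:prior} reviews related results. Sec.~\ref{sec:model} describes the model, the predictor and its MSPE. Sec.~\ref{sec:est} constructs the estimator and proves the main theorem. Sec.~\ref{sec:lower} contains the lower bounds, and Sec.~\ref{sec:dis} discusses limitations.

\subsection{Prior Work}\label{sec:prior}

The closest results are Theorems 1 and 2 of Mosaferi, Ghosh and Steorts (2021), which state a bias of $O(m^{-1})$ for a jackknife and a bootstrap estimator; see Remark~\ref{rem:source}. Mosaferi, Ghosh and Sugasawa (2023) correct the bias of the predictor and state the same order for a jackknife estimator of its unconditional MSPE. Ho et al.\ (2023) study a square root transformation and leave MSPE estimation open.

Without measurement error, Slud and Maiti (2006) obtain unconditional bias $o(m^{-1})$ in the log model. The conditional MSPE was advocated by Booth and Hobert (1998). Lohr and Rao (2009), Datta et al.\ (2011) and Sugasawa and Kubokawa (2016) estimate it with conditional bias $o_p(m^{-1})$ in models with a fixed number of parameters.

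Several of our tools are borrowed. Unbiased risk estimation by Gaussian integration by parts is due to Stein (1981), and Rivest and Belmonte (2000) applied it to small areas. The statistic $U$ in Sec.~\ref{sec:mspe} is its elementary multiplicative analogue, and we claim no novelty for it. Unbiased estimation of functions of a mismeasured covariate goes back at least to Stefanski (1989). Series of successive bias corrections are studied by Koltchinskii and Zhilova (2021). Cauchy estimates on shrinking domains are a standard route to exponentially small remainders in averaging theory (Neishtadt (1984)).

Our bias bound quantifies the kind of obstruction described by Doss and Sethuraman (1989), Liu and Brown (1993) and Hirano and Porter (2015). Its proof uses the random sign mixtures of signal detection (Ingster and Suslina (2003)). The condition $m\kappa^2\to\infty$ parallels the consistency condition for many weak instruments (Chao and Swanson (2005)).

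What we add is a parameter-free determinant of Stein operators, which produces statistics of mean exactly zero. We show that such a statistic can cancel the conditional bias of $U$ up to the unavoidable remainder.

\section{Area-Level Log Model with Functional Measurement Error}\label{sec:model}

For areas $j=1,\dots,m$, with $m\ge2$, let $z_j$ be the logarithm of the direct estimate of $Y_j=\exp(\theta_j)$, and let $w_j\in\R^p$ be the observed log covariates. The model is
\begin{equation}\label{eq:model}
z_j=\theta_j+e_j,\qquad \theta_j=W_j^\top\beta+\nu_j,\qquad w_j=W_j+\eta_j,
\end{equation}
where $e_j\sim N(0,\psi_j)$, $\nu_j\sim N(0,\sigma_\nu^2)$ and $\eta_j\sim N_p(0,\Sigma_j)$ are all independent. The $\psi_j$ and $\Sigma_j$ are known. The $\Sigma_j$ may be singular, so an intercept is allowed. The $W_j$ are fixed and unknown.

Put $d=p+1$, $\phi=(\beta,\sigma^2_\nu)$ and $\vartheta=(\phi,W_1,\dots,W_m)$. The data are $v=(v_1,\dots,v_m)\in\R^{md}$, with blocks $v_j=(w_j,z_j)$. We write $a=(b,s)$ for a generic value of $\phi$, and set
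\[
D_j(a)=(b^\top\Sigma_jb+s+\psi_j)^{-1}.
\]
Norms are Euclidean or operator norms, and $\top$ never includes complex conjugation. One area $i$ is fixed throughout. Its EB predictor is
\begin{equation}\label{eq:EB}
\Y=\exp\{\hat\gamma_iz_i+(1-\hat\gamma_i)w_i^\top\hat\beta+\hat\gamma_i\psi_i/2\},\qquad \hat\gamma_i=1-\psi_iD_i(\hat\phi).
\end{equation}

\begin{remark}\label{rem:source}
Eq.~(\ref{eq:model}) is the model that Mosaferi, Ghosh and Steorts (2021) define and simulate. Their display of the joint law adds $\beta^\top\eta_i$ to $\theta_i$, which does not follow from it. Their proofs also do not account for replacing $W_i$ by $w_i$ in the leading MSPE term, and this replacement has an effect of order one. For example, let $p=1$, $W_i=0$ and $\beta=\sigma_\nu^2=\psi_i=\Sigma_i=1$, with $\phi$ known so that all resampling corrections vanish. The unconditional MSPE is $e^2(e^{2/3}-1)$, while the mean of their estimator is $e^{2/3}$ times this. We therefore use their predictor and their definition of the MSPE, but not their theorems.
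\end{remark}

\subsection{Estimation of the Model Parameters}

The estimator $\hat\phi$ is obtained from the equations
\begin{equation}\label{eq:ee}
\begin{gathered}
\sum_{j=1}^mD_j(a)\{w_jz_j-(w_jw_j^\top-\Sigma_j)b\}=0,\qquad s=\max\{0,s_v(b)\},\\
s_v(b)=m^{-1}\sum_{j=1}^m\{(z_j-w_j^\top b)^2-\psi_j-\iota\, b^\top\Sigma_jb\}.
\end{gathered}
\end{equation}
The choice $\iota=0$ gives the equations of Mosaferi, Ghosh and Steorts (2021). The choice $\iota=1$ includes the variance correction of Ybarra and Lohr (2008). We cover both. The value that $\hat\phi$ estimates is
\[
\phi^*=\Big(\beta,\ \sigma_\nu^2+(1-\iota)m^{-1}\sum_j\beta^\top\Sigma_j\beta\Big).
\]
We use three regularity conditions, in which $B\ge2$ is a given constant.

\medskip
\noindent\textit{Condition 1.} For all $j$, $B^{-1}\le\psi_j\le B$ and $\|\Sigma_j\|\le B$.

\noindent\textit{Condition 2.} The estimator $\hat\phi$ is a measurable map from $\R^{md}$ to the compact set $\Theta=\{(b,s):|b|\le2B,\ 0\le s\le3B^3\}$. It solves Eq.~(\ref{eq:ee}) whenever a solution in $\Theta$ exists.

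\noindent\textit{Condition 3.} The parameter $\vartheta$ lies in the set $\cP$ defined by $|\beta|\le B$, $B^{-1}\le\sigma_\nu^2\le B$ and $\max_j|W_j|\le B$.

\medskip
\noindent The strength of the covariates and the effective number of areas are
\begin{equation}\label{eq:kappa}
\kappa=\kappa(\vartheta)=\lambda_{\min}\Big(m^{-1}\sum_{j\ne i}W_jW_j^\top\Big),\qquad N=N(\vartheta)=m\kappa^2.
\end{equation}
Note that $\kappa\le B^2$ on $\cP$.

\subsection{Mean Squared Prediction Error of the EB Predictor}\label{sec:mspe}

A subscript $z$ on $E$, $\Pr$ or $\mathrm{Var}$ denotes conditioning on $z_i=z$.

\begin{definition}
The conditional MSPE is $\MSPE(z)=E_z[(\Y-Y_i)^2]$. The unconditional MSPE is $E[(\Y-Y_i)^2]$.
\end{definition}

Let $n_j(a)=(-\Sigma_jb,\ s+\psi_j)$, let $\nabla_j$ be the gradient in $v_j$, and define the Stein operator
\[
S_j(a)g=(z_j-w_j^\top b)g-n_j(a)^\top\nabla_jg .
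\]
The residual $z_j-w_j^\top\beta$ is centered, and its covariance with $v_j$ is $n_j(\phi)$. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:stein}
E[S_j(\phi)g\mid v_k,\ k\ne j]=0\qquad\text{for all }g\in C_c^\infty(\R^{md}).
\end{equation}

In the rest of this section we display only the arguments that belong to area $i$. Write $(\Y-Y_i)^2=\sum_{k=0}^2Y_i^kh_k$, where $h_0=(\Y)^2$, $h_1=-2\Y$ and $h_2=1$. At shifted data, $h_k$ is computed with $\hat\phi$ refitted. For $s>-\psi_i$ put $\alpha=\psi_i/(s+\psi_i)$ and
\begin{align*}
U_k&=\exp(kz_i-k^2\psi_i/2)\,h_k(w_i,z_i-k\psi_i),\\
\mathcal E_\lambda g&=\exp\{-\lambda(z_i-w_i^\top b)-\lambda^2/(2D_i(a))\}\,g(v_i+\lambda n_i(a)).
\end{align*}
Finally, let
\begin{equation}\label{eq:UGH}
U=\sum_{k=0}^2U_k,\qquad G(v,a)=\sum_{k=0}^2\mathcal E_{k\alpha}U_k,\qquad H_0(v,a)=-\sum_{k=1}^2\int_0^{k\alpha}\mathcal E_\lambda U_k\,d\lambda .
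\end{equation}

\begin{lemma}\label{lem:UG}
Under Conditions 1 and 2, $E_zG(v,\phi)=\MSPE(z)$ and $EU=E[(\Y-Y_i)^2]$. Moreover, $S_i(a)H_0=G-U$ at any $(v,a)$ such that $\Y$ is smooth near the points where Eq.~(\ref{eq:UGH}) evaluates it.
\end{lemma}

\begin{proof}
All expectations are finite, because $|\log\Y|$ grows at most linearly in $|v_i|$. For $X\sim N(\mu,\Sigma)$ we have the tilting formula
\[
E[e^{t^\top X-t^\top\Sigma t/2}f(X-\Sigma t)]=e^{t^\top\mu}Ef(X).
\]
Take $a=\phi$. Since $\alpha(\sigma_\nu^2+\psi_i)=\psi_i$,
\[
\mathcal E_{k\alpha}U_k=e^{k(1-\alpha)z_i+k^2(1-\alpha)\psi_i/2}\;e^{t^\top w_i-t^\top\Sigma_it/2}\,h_k(w_i-\Sigma_it,z_i),\qquad t=k\alpha\beta .
\]
Given all the data, $\theta_i\sim N((1-\alpha)z_i+\alpha W_i^\top\beta,\ (1-\alpha)\psi_i)$, so
\begin{equation}\label{eq:post}
E(Y_i^k\mid v)=\exp\{k(1-\alpha)z_i+k\alpha W_i^\top\beta+k^2(1-\alpha)\psi_i/2\}.
\end{equation}
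Tilting $w_i$, which is independent of the other data, gives $E_z\mathcal E_{k\alpha}U_k=E_z(Y_i^kh_k)$. This proves the first claim. Tilting $v_i$ with $t=\lambda(\beta,-1)$ gives $E\mathcal E_\lambda U_k=EU_k$. Hence $EU=EG(v,\phi)$, which proves the second. For the third, differentiation shows that $\partial_\lambda\mathcal E_\lambda g=-S_i(a)\mathcal E_\lambda g$, and we integrate this in $\lambda$.
\end{proof}

Thus $G(v,\phi)$ is conditionally unbiased but needs $\phi$. The statistic $U$ does not need $\phi$, but its conditional bias can be of order one. In the example of Remark~\ref{rem:source}, $E(U\mid z_i=0)\approx1.65$ and $\MSPE(0)\approx1.36$.

\section{Determinant Estimator of the MSPE}\label{sec:est}

We now add to $U$ a statistic that has mean zero and imitates $G-U$. The letters $c,C$ denote positive constants that depend only on $B$ and $p$. In statements conditional on $z_i=z$, they may also depend on a bound $Z$ for $|z|$.

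\subsection{Statistics with Mean Zero}

Fix a partition of the areas other than $i$ into labeled groups $\cI_1,\dots,\cI_d$, possibly empty. Let $v_{jl}$ be the $l$-th coordinate of $v_j$. Define $R_0(a)=S_i(a)$ and, for $l=1,\dots,d$,
\[
R_l(a)g=m^{-1}\sum_{j\in\cI_l}S_j(a)(v_{jl}\,g)=u_l(v,a)g-\xi_l(v,a)^\top\nabla g .
\]
Here $u_l=m^{-1}\sum_{j\in\cI_l}\{v_{jl}(z_j-w_j^\top b)-n_{jl}(a)\}$. The $j$-th block of $\xi_l$ is $m^{-1}v_{jl}n_j(a)$ for $j\in\cI_l$, and its other blocks are zero.

These operators are affine in $a$, so we may write $R_l(a)=R_{l0}-\sum_{k=1}^da_kR_{lk}$. Operators with different row indices $l$ involve disjoint sets of variables, and hence commute. We can thus define the differential operators
\[
\cN=\det(R_{lk})_{0\le l,k\le d},\qquad \cD=\det(R_{lk})_{1\le l,k\le d}.
\]
Neither involves an unknown parameter.

\begin{lemma}\label{lem:null}
For every $g\in C_c^\infty(\R^{md})$ and every $\vartheta$, we have $E\,\cN g=0$ and $E_z\,\cN g=E_z\,S_i(\phi)\cD g$.
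\end{lemma}

\begin{proof}
The determinant is multilinear and alternating in its columns, so column $0$ may be replaced by $(R_l(\phi))_{l=0}^d$. Expanding along it gives
\[
\cN=S_i(\phi)\cD+\sum_{l=1}^dR_l(\phi)\,\mathcal C_l,
\]
where the cofactors $\mathcal C_l$ preserve $C_c^\infty$. Applied to $g$, every term has mean zero by Eq.~(\ref{eq:stein}). The terms with $l\ge1$ have mean zero even given $v_i$.
\end{proof}

\subsection{Construction of the Estimator}

By Lemmas~\ref{lem:UG} and~\ref{lem:null}, we need a parameter-free $g$ such that $\cD g$ nearly equals $H_0(\cdot,\phi)$, up to terms of the form $R_l(\phi)F$ with $l\ge1$. We build $g$ as a series.

\paragraph{The series}
Let $u=(u_1,\dots,u_d)$ and $J(v)=-\partial u/\partial a$. Where $J$ is invertible, let $\tilde\phi(v)$ solve $u(v,a)=0$, so that $u(v,a)=J(\tilde\phi-a)$. Neither $J$ nor $\tilde\phi$ involves $v_i$. For an analytic function $H(v,a)$, define the divided differences
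\[
H^{[l]}(v,a)=\frac{H(v,a_1,\dots,a_l,\tilde\phi_{l+1},\dots,\tilde\phi_d)-H(v,a_1,\dots,a_{l-1},\tilde\phi_l,\dots,\tilde\phi_d)}{a_l-\tilde\phi_l},
\]
whose singularities are removable. Put
\[
g[H]=\frac{H(v,\tilde\phi(v))}{\det J(v)},\qquad F[H]=J^{-\top}(H^{[1]},\dots,H^{[d]})^\top,
\]
and define
\begin{equation}\label{eq:T}
TH=H-\cD g[H]+\sum_{l=1}^dR_l(a)F_l[H].
\end{equation}
Since $H=H(v,\tilde\phi)-u^\top F[H]$, the undifferentiated terms cancel, leaving
\begin{equation}\label{eq:T2}
TH=-\sum_{l=1}^d\xi_l^\top\nabla F_l[H]-(\cD-\det J)\,g[H].
\end{equation}
Let $H_k=T^kH_0$ and $g_k=g[H_k]$. The value $g_k(v)$ is determined by $H_0$ near $(v,\tilde\phi(v))$, so it is a function of the data alone.

\paragraph{The cutoffs}
We use $g_k$ only when the data resemble those from a parameter whose $N$ is large compared with $k$. Let $\Omega_t$ be the open $t$-neighborhood of $\Theta$ in $\mathbb C^d$. By Condition 1, we can fix $\delta=\delta(B,p)>0$ such that $|D_j|\le C$ and $\mathrm{Re}\,D_j\ge c$ on $\Omega_{3\delta}$. For an array $q=(q_j)_{j\le m}$ of $d\times d$ matrices, set
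\[
\|q\|_*=\sup_\omega\Big\|m^{-1}\sum_j\omega_jq_j\Big\|.
\]
The supremum runs over the weights $(D_j(a))_j$ with $a\in\Omega_{2\delta}$, the indicators of $\cI_1,\dots,\cI_d$, and the constant weight $1$. With $Q_j(\vartheta)=E(v_jv_j^\top)$, define the discrepancy
\[
\Delta_\vartheta(v)=\|(v_jv_j^\top-Q_j(\vartheta))_j\|_*\big/\kappa(\vartheta).
\]

Let $J_0=EJ$. Call the partition \emph{balanced} for $\vartheta$ if $J_0$ is invertible and $\|J_0^{-1}\|\le10dB^3/\kappa$. For tuning constants $0<\varepsilon\le1/4$ and $L\ge1$, let
\[
\cP_k=\{\vartheta\in\cP:\ N(\vartheta)\ge L(k+1)\text{ and the partition is balanced for }\vartheta\}.
\]
Fix a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $\zeta$ be standard normal in $\R^{md}$. For $\cQ\subset\cP_0$, define
\[
f_\cQ(v)=\min\Big\{4,\ \inf_{\vartheta\in\cQ}\frac{\|(v_jv_j^\top-\mathrm{Id}-Q_j(\vartheta))_j\|_*}{\varepsilon\kappa(\vartheta)}\Big\},\qquad
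\chi_\cQ(v)=\varphi\big(E_\zeta f_\cQ(v+\zeta)\big).
\]
The artificial noise $\zeta$ makes the cutoff smooth, and the term $\mathrm{Id}$ compensates for its variance.

\paragraph{The estimator}
Writing $\mathrm{Ave}$ for the average over all $d^{m-1}$ partitions, we propose
\begin{equation}\label{eq:mspe}
\mspe=U+\mathrm{Ave}\sum_{k\ge0}\cN(\chi_{\cP_k}g_k).
\end{equation}
Each product is zero off the support of its cutoff. The sum is finite, because $\cP_k$ is empty when $L(k+1)>B^4m$.

\subsection{Bias and Variance of the Estimator}

Let $G^*(v_i)$ be $G(v,\phi)$ computed with the constant $\phi^*$ in place of $\hat\phi$.

\begin{theorem}\label{thm:main}
Assume Conditions 1 and 2. There are $\varepsilon$ and $L$, depending only on $B$ and $p$, for which $\mspe$ is well defined and the following hold.
\begin{itemize}
\item[(a)] For every $m\ge2$ and every $\vartheta$,
\[
E[\mspe]=E[(\Y-Y_i)^2].
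\]
\item[(b)] Under Condition 3 and for $|z|\le Z$, we have $E_z[\mspe^2]\le C$ and
\[
|E_z[\mspe]-\MSPE(z)|\le C\exp(-cm\kappa^2).
\]
\item[(c)] Under the assumptions of (b), $E_z[(\mspe-G^*)^2]\le C/(m\kappa^2)$.
\end{itemize}
\end{theorem}

\begin{proof}
We choose $\varepsilon$ small and then $L$ large. Steps 1--4 concern a fixed partition, and their constants do not depend on $\varepsilon$, $L$ or $Z$.

\medskip\noindent\textit{Step 1: the cutoffs.}
We record two properties of $\|\cdot\|_*$. For complex $v,v'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
\|(v_jv_j^\top-v_j'v_j'^\top)_j\|_*\le Cm^{-1}(|v|+|v'|)\,|v-v'|.
\end{equation}
For independent centered random matrices $q_j$,
\begin{equation}\label{eq:second}
E\|q\|_*^2\le Cm^{-2}\sum_jE\|q_j\|^2.
\end{equation}
For a single weight, Eq.~(\ref{eq:second}) is an entrywise variance computation. To handle the supremum over $a$, use the mean value inequality $\sup_{\Omega_{2\delta}}|f|^2\le C\int_{\Omega_{3\delta}}|f|^2$ for holomorphic $f$, and then Fubini's theorem.

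Taking the trace with the constant weight shows that a real $v$ with $\Delta_\vartheta(v)\le1$ has $|v|\le C\sqrt m$. The same bound holds on the support of $\chi_\cQ$. Indeed, there $E_\zeta f_\cQ(v+\zeta)\le3$, so $f_\cQ(v+\zeta)<4$ with probability at least $1/4$. On that event $|v+\zeta|\le C\sqrt m$. Also $|\zeta|\le3\sqrt{md}$ with probability at least $8/9$, so the two events intersect.

When $|v|\le C\sqrt m$, Eq.~(\ref{eq:second}) gives
\[
E_\zeta\|(v_j\zeta_j^\top+\zeta_jv_j^\top+\zeta_j\zeta_j^\top-\mathrm{Id})_j\|_*\le Cm^{-1/2}.
\]
Since $\kappa\ge\sqrt{L/m}$ on $\cQ$, it follows that
\[
\Big|E_\zeta f_\cQ(v+\zeta)-\min\Big\{4,\inf_{\vartheta\in\cQ}\Delta_\vartheta(v)/\varepsilon\Big\}\Big|\le\frac{C}{\varepsilon\sqrt L}\le\frac12 .
\]
Hence $\chi_\cQ\in C_c^\infty$ has these properties:
\begin{itemize}
\item[(i)] it equals $1$ near any $v$ with $\Delta_\vartheta(v)\le\varepsilon$ for some $\vartheta\in\cQ$;
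\item[(ii)] each $v$ in its support has $\Delta_\vartheta(v)\le4\varepsilon$ for some $\vartheta\in\cQ$;
\item[(iii)] its derivatives of order at most $d+1$ along unit vectors are bounded by $C$.
\end{itemize}
For (iii), differentiate the normal density. A derivative of $E_\zeta f_\cQ(v+\zeta)$ is the mean of the bounded function $f_\cQ$ times a polynomial, with bounded degree and coefficients, in at most $d+1$ standard normal variables.

\medskip\noindent\textit{Step 2: holomorphic extension.}
Fix $\vartheta\in\cP_0$ and write $\Delta=\Delta_\vartheta$. Let
\[
\mathcal A=\{v\in\R^{md}:\Delta(v)\le4\varepsilon\},\qquad r=\varepsilon\sqrt N,
\]
and let $\cU_t$ be the open $t$-neighborhood of $\mathcal A$ in $\mathbb C^{md}$. By Eq.~(\ref{eq:lip}), $|v|\le C\sqrt m$ and $\Delta\le C\varepsilon$ on $\cU_{3r}$.

Since $Eu(v,\phi)=0$, the definition of $\Delta$ gives $\|J-J_0\|+|u(v,\phi)|\le C\kappa\Delta$. The partition is balanced, so for small $\varepsilon$ we have on $\cU_{3r}$
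\begin{equation}\label{eq:J}
\|J^{-1}\|\le\frac C\kappa,\qquad \frac12\le\Big|\frac{\det J}{\det J_0}\Big|\le2,\qquad |\tilde\phi-\phi|\le C\Delta\le\frac1{2B}.
\end{equation}

We turn to $\hat\phi$. For $v\in\cU_{3r}$ and $a\in\Omega_{2\delta}$, let $A_v(a)=m^{-1}\sum_jD_j(a)(w_jw_j^\top-\Sigma_j)$. For $x\in\mathbb C^p$,
\[
\mathrm{Re}\,\bar x^\top A_v(a)x\ge m^{-1}\sum_j\mathrm{Re}\,D_j(a)\,|W_j^\top x|^2-\kappa\Delta|x|^2\ge c\kappa|x|^2 .
\]
Thus $\|A_v(a)^{-1}\|\le C/\kappa$. Also $|m^{-1}\sum_jD_j(a)w_jz_j-A_v(a)\beta|\le C\kappa\Delta$. Put
\[
b_v(a)=A_v(a)^{-1}m^{-1}\sum_jD_j(a)w_jz_j,\qquad \Gamma_v(a)=\big(b_v(a),\,s_v(b_v(a))\big).
\]
Then $|b_v(a)-\beta|\le C\Delta$. The quadratic $s_v$ has bounded coefficients, and $s_v(\beta)$ is within $C\Delta$ of the last coordinate of $\phi^*$. Hence $|\Gamma_v(a)-\phi^*|\le C\Delta$ on $\Omega_{2\delta}$.

By Cauchy's estimate, for small $\varepsilon$ the map $\Gamma_v$ is a $\frac12$-contraction of the convex set $\overline\Omega_\delta$ into itself. Its iterates from $\phi^*$ converge uniformly in $v$. The fixed point is therefore holomorphic in $v$, and it is real for real $v$.

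For real $v$, $\Gamma_v$ maps $\Theta$ into the interior of $\Theta$. The truncation in Eq.~(\ref{eq:ee}) is then inactive, and the solutions of Eq.~(\ref{eq:ee}) in $\Theta$ are exactly the fixed points. By Condition 2, the fixed point equals $\hat\phi(v)$. So $\hat\phi$ extends holomorphically to $\cU_{3r}$, with
\begin{equation}\label{eq:hat}
|\hat\phi(v)-\phi^*|\le C\Delta(v).
\end{equation}

Let $\mathbb D\subset\mathbb C^d$ be the open polydisc with center $\phi$ and radius $1/B$. On $\mathbb D$ we have $\mathrm{Re}\,s>0$ and $|\alpha|\le1$. All shifts in Eq.~(\ref{eq:UGH}) thus have length at most $C$, which is below $r$ for large $L$. It follows that $H_0$ is holomorphic on $\cU_{2r}\times\mathbb D$ and satisfies $|H_0|\le C\Lambda$ there, where
\[
\Lambda=\exp(C_1|v_i|)
\]
and $C_1=C_1(B,p)\ge1$. We take $C_1$ so large that $U$, $G(v,\phi)$ and $G^*$ are also bounded by $C\Lambda$ on all of $\R^{md}$.

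\medskip\noindent\textit{Step 3: decay of the series.}
In each product that makes up $\cN$ or $\cD$, the factors involve disjoint variables, so no coefficient is ever differentiated. At a given $v$, we may therefore freeze the coefficients and treat $\nabla$ as a commuting symbol. Replace column $0$ by $(R_l(\phi))_l$ and multiply the last $d$ rows by $J(v)^{-1}$. This yields
\begin{equation}\label{eq:frozen}
\cD=\det J\cdot\det(\mathrm{Id}+X),\qquad
\cN=\det J\cdot\det\begin{pmatrix}S_i(\phi)&(R_{0k})_{k\ge1}\\ \tilde\phi-\phi+X_0&\mathrm{Id}+X\end{pmatrix}.
\end{equation}
The vectors $\xi_l$ and $\partial\xi_l/\partial a_k$ have length at most $Cm^{-1/2}$. By Eq.~(\ref{eq:J}), each entry of $X$ and $X_0$ is thus a derivative along a vector that has length at most $C/\sqrt N$ and has zero $i$-th block.

For $t\le2r$ and holomorphic $H$, let $\|H\|_t=\sup_{\cU_t\times\mathbb D}|H|/\Lambda$. If $|a_l-\tilde\phi_l|\ge1/(4B)$, then $|H^{[l]}|\le8B\|H\|_t\Lambda$. The maximum principle in $a_l$ extends this bound to the remaining $a_l$. Hence
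\begin{equation}\label{eq:Fg}
\|F_l[H]\|_t\le C\|H\|_t/\kappa,\qquad \|g[H]\|_t\le2\|H\|_t/|\det J_0|.
\end{equation}

Now apply Cauchy's estimates to Eq.~(\ref{eq:T2}), using Eqs.~(\ref{eq:frozen}) and (\ref{eq:Fg}). The weight $\Lambda$ is constant along all the directions involved. For $N^{-1/2}\le\tau<t$ we obtain
\[
\|TH\|_{t-\tau}\le C\sum_{q=1}^d(\tau\sqrt N)^{-q}\|H\|_t\le\frac{C_2}{\tau\sqrt N}\|H\|_t ,
\]
with $C_2\ge1$. Take $L\ge2C_2/\varepsilon$. For $1\le k\le N/L$, apply this bound $k$ times with $\tau=r/k$, starting from $t=2r$. With the convention $0^0=1$, the result is
\begin{equation}\label{eq:decay}
\|H_k\|_r\le C\Big(\frac{Lk}{2N}\Big)^k\le C2^{-k},\qquad 0\le k\le N/L .
\end{equation}

\medskip\noindent\textit{Step 4: a uniform bound, and part (a).}
We may assume $r\ge1$. On a unit ball, $\Lambda$ varies by a bounded factor. So at points of $\mathcal A$, Cauchy's estimates extend the bounds on $H_k$, $g_k$ and $F_l[H_k]$ to their derivatives of order at most $d+1$ along any unit vectors.

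The coefficients of the operators in row $0$ are at most $C(1+|v_i|)\le C\Lambda$. Also $|u(v,\phi)|+|\xi_l|\le C\kappa$ on $\mathcal A$. Let $\chi=\chi_\cQ$ be any of the cutoffs and let $k\le N/L$. Property (iii), the product rule, and Eqs.~(\ref{eq:J}), (\ref{eq:frozen}) and (\ref{eq:Fg}) give
\begin{equation}\label{eq:point}
|\cN(\chi g_k)|+|S_i\cD(\chi g_k)|+|S_iR_l(\chi F_l[H_k])|+|S_iH_k|\le C\|H_k\|_r\Lambda^2\quad\text{on }\mathcal A .
\end{equation}
Here $1\le l\le d$, and from now on everything is evaluated at $a=\phi$.

By (ii), every point in the support of $\chi_{\cP_k}$ lies in the set $\mathcal A$ of some $\vartheta\in\cP_k$. Steps 2 and 3 are deterministic and apply to that $\vartheta$, whether or not it is the true parameter. Therefore $\chi_{\cP_k}g_k\in C_c^\infty$, and
\begin{equation}\label{eq:global}
|\cN(\chi_{\cP_k}g_k)|\le C2^{-k}\Lambda^2\quad\text{on }\R^{md}.
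\end{equation}
Lemmas~\ref{lem:UG} and~\ref{lem:null} now give part (a).

Eq.~(\ref{eq:global}) also gives $|\mspe|\le C\Lambda^2$. Under Condition 3, $E_z\Lambda^8\le C$. This proves the second moment bound, and it proves (b) and (c) when $N<L$. From here on $\varepsilon$ and $L$ are fixed, $\vartheta$ is the true parameter, and $N\ge L$.

\medskip\noindent\textit{Step 5: exceptional events.}
Assign the areas to groups independently and uniformly, and let $M=m^{-1}\sum_{j\ne i}W_jW_j^\top$. The mean of $J_0$ over partitions is
\[
\bar J=\frac1d\begin{pmatrix}M&0\\ \beta^\top M&\frac{m-1}m\end{pmatrix},\qquad\text{with}\qquad
\bar J^{-1}=d\begin{pmatrix}M^{-1}&0\\ -\frac m{m-1}\beta^\top&\frac m{m-1}\end{pmatrix}.
\]
Thus $\|\bar J^{-1}\|\le5dB^3/\kappa$, and the partition is balanced if $\|J_0-\bar J\|\le\kappa/(10dB^3)$. Each entry of $J_0$ is a sum of independent terms bounded by $C/m$. By Hoeffding's inequality, the fraction of unbalanced partitions is at most $Ce^{-cN}$.

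By Eq.~(\ref{eq:global}) and Jensen's inequality, it now suffices to prove (b) and (c) for
\[
\widetilde M=U+\sum_{k\ge0}\cN(\chi_{\cP_k}g_k)
\]
with a fixed balanced partition.

Apply Eq.~(\ref{eq:second}) to the areas $j\ne i$, and note that area $i$ contributes $O(m^{-1})$. This gives $E_z\Delta\le C/\sqrt N$. So for large $C$, the closed set $\{\Delta\le C/\sqrt N,\ |v|\le C\sqrt m\}$ has conditional probability at least $1/2$. Let $\varrho$ be the distance from $v$ to this set.

Gaussian concentration (Ledoux (2001)) states that a standard normal vector is farther than $t$ from a set of probability at least $1/2$ with probability at most $e^{-t^2/2}$. The conditional covariance of $v$ has norm at most $2B$, so $\Pr_z(\varrho>t)\le e^{-t^2/(4B)}$. By Eq.~(\ref{eq:lip}),
\[
\Delta\le C(1+\varrho+\varrho^2/\sqrt m)/\sqrt N.
\]
Since $N\le B^4m$, we conclude that
\begin{equation}\label{eq:tail}
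\Pr\nolimits_z(\Delta>\varepsilon)\le Ce^{-cN},\qquad E_z\Delta^4\le CN^{-2}.
\end{equation}

\medskip\noindent\textit{Step 6: part (b).}
Let $K=\lfloor N/L\rfloor$, so that $\vartheta\in\cP_k$ for $k<K$. Put
\[
\chi=\chi_{\{\vartheta\}},\qquad g=\sum_{k<K}g_k,\qquad F_l=\sum_{k<K}F_l[H_k].
\]
The cutoff $\chi$ is supported in $\mathcal A$. Near $\{\Delta\le\varepsilon\}$, both $\chi$ and the $\chi_{\cP_k}$ with $k<K$ equal $1$. By Eqs.~(\ref{eq:decay})--(\ref{eq:global}),
\begin{equation}\label{eq:b1}
|\widetilde M-U-\cN(\chi g)|\le C\Lambda^2\{2^{-K}+1(\Delta>\varepsilon)\}.
\end{equation}
For $l\ge1$, the operator $R_l$ commutes with $S_i$, so $E_zS_iR_l(\chi F_l)=0$ by Eq.~(\ref{eq:stein}). Lemma~\ref{lem:null} then gives
\[
E_z\,\cN(\chi g)=E_z\Psi,\qquad\text{where}\quad \Psi=S_i\Big\{\cD(\chi g)-\sum_{l=1}^dR_l(\chi F_l)\Big\}.
\]
Summing Eq.~(\ref{eq:T}) over $H=H_0,\dots,H_{K-1}$ gives $\cD g-\sum_lR_lF_l=H_0-H_K$. By Lemma~\ref{lem:UG}, it follows that $\Psi=G-U-S_iH_K$ on $\{\Delta\le\varepsilon\}$. Eqs.~(\ref{eq:decay}) and (\ref{eq:point}) now yield, everywhere,
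\begin{equation}\label{eq:b2}
|U+\Psi-G|\le C\Lambda^2\{2^{-K}+1(\Delta>\varepsilon)\}.
\end{equation}
By Eq.~(\ref{eq:tail}) and the Cauchy--Schwarz inequality, the right sides of Eqs.~(\ref{eq:b1}) and (\ref{eq:b2}) have conditional mean at most $Ce^{-cN}$. Since $E_zG=\MSPE(z)$, part (b) follows.

\medskip\noindent\textit{Step 7: part (c).}
Let $\Upsilon=\Lambda^2(\Delta+N^{-1/2})$, and work first on $\{\Delta\le\varepsilon\}$. The terms of $\widetilde M$ with $k\ge1$ add up to at most
\[
C\Lambda^2\Big\{\sum_{1\le k<K}\frac{Lk}{N}\,2^{-k}+2^{-K}\Big\}\le C\Lambda^2/N .
\]
Expand $\cN g_0$ by Eq.~(\ref{eq:frozen}). Every term other than $\det J\cdot S_i(\phi)g_0$ contains an entry of $X$, $X_0$ or $\tilde\phi-\phi$, and is therefore $O(\Upsilon)$. Since $J$ and $\tilde\phi$ do not involve $v_i$,
\[
\det J\cdot S_i(\phi)g_0=S_i(\phi)H_0(v,a)\big|_{a=\tilde\phi}=G(v,\phi)-U+O(\Upsilon).
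\]
The last equality uses Cauchy's estimate in $a$, Eq.~(\ref{eq:J}) and Lemma~\ref{lem:UG}.

Finally, $G$ evaluates $\hat\phi$ only at points within a bounded distance of $v$. By Eqs.~(\ref{eq:lip}) and (\ref{eq:hat}), those values are within $C(\Delta+N^{-1/2})$ of $\phi^*$. Hence $G(v,\phi)=G^*+O(\Upsilon)$.

We have shown that $|\widetilde M-G^*|\le C\Upsilon$ on $\{\Delta\le\varepsilon\}$. Off that set the same bound follows from Eq.~(\ref{eq:global}). By Eq.~(\ref{eq:tail}), $E_z\Upsilon^2\le C/N$, which proves part (c).
\end{proof}

\begin{remark}
If only the terms $k<K_0$ of Eq.~(\ref{eq:mspe}) are kept, with $K_0\ge1$ fixed, the estimator is still exactly unbiased. Step 6 with $K=K_0$ and the first bound in Eq.~(\ref{eq:decay}) then give conditional bias $O(N^{-K_0})$. When $\kappa$ is bounded away from zero, two terms already give $O(m^{-2})$.
\end{remark}

\section{Lower Bounds for Estimators of the MSPE}\label{sec:lower}

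We now show that parts (b) and (c) of Theorem~\ref{thm:main} are optimal in the senses described in the Introduction. Assume Conditions 1 and 2, fix $z$ with $|z|\le Z$, and let
\[
\cP(\kappa_0)=\{\vartheta\in\cP:\kappa(\vartheta)\ge\kappa_0\}.
\]

\subsection{Conditional Bias}

Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis of $\R^p$. The assumption on $\Sigma_j$ below requires a nondegenerate measurement error in one covariate.

\begin{theorem}\label{thm:lower}
Let $m\ge2p$, $0<\kappa_0\le1/(4p)$ and $V\ge1$. Assume that $\Sigma_j-B^{-1}\mathbf e_1\mathbf e_1^\top$ is positive semidefinite for $j\ne i$. Then every statistic $\hat M$ with $\sup_{\cP(\kappa_0)}E_z\hat M^2\le V$ satisfies
\[
\sup_{\cP(\kappa_0)}|E_z\hat M-\MSPE(z)|\ge cV^{-C}\exp(-Cm\kappa_0^2).
\]
\end{theorem}

\begin{proof}
Call the left side $\mathsf b$. We continue the bias analytically to a design at which $\beta$ is not identified.

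Split the areas $j\ne i$ into $p$ groups, each of size at least $m/(2p)$, and let $\lambda=2p\kappa_0\le1/2$. In group $l\ge2$ take $W_j=\sqrt\lambda\,\mathbf e_l$. In group $1$ take $W_j=\pm\sqrt{\lambda t}\,\mathbf e_1$. Let $W_i=\mathbf e_1$, $\sigma_\nu^2=1$ and $\beta=q\mathbf e_1$ with $q\in\{-1,0,1\}$. For $t\in[1,2]$ and all signs, this parameter lies in $\cP(\kappa_0)$.

At $t=0$, the law of the data given $z_i=z$ does not depend on $q$. Write $E^0$ for expectation under this law. Mix over independent uniform signs. The density of the mixture with respect to the law at $t=0$ is
\[
\mathcal L_t=\prod_{j\in\text{group }1}\ell_{j,t},\qquad \ell_{j,t}=e^{-\lambda_jt/2}\cosh(\sqrt{\lambda_jt}\,Z_j),\qquad \lambda_j=\lambda\Big(\mathbf e_1^\top\Sigma_j^+\mathbf e_1+\frac{q^2}{1+\psi_j}\Big).
\]
Here $\Sigma_j^+$ is the pseudoinverse, and the $Z_j$ are linear functions of $v_j$ that are independent standard normal under $E^0$. The assumption on $\Sigma_j$ implies that $\mathbf e_1$ lies in its range and that $\mathbf e_1^\top\Sigma_j^+\mathbf e_1\le B$. Hence $\lambda_j\le2B\lambda\le B$.

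Each $\ell_{j,t}$ is entire in $t$. The normal moment generating function gives $E^0\ell_{j,t}=1$ and $E^0|\ell_{j,t}|^2=\cosh(\lambda_j|t|)$. Also $\ell_{j,1}\ge e^{-B/2}$. For complex $|t|\le4$, therefore,
\begin{align*}
E^0\frac{|\ell_{j,t}|^2}{\ell_{j,1}}&=1+E^0\frac{|\ell_{j,t}-\ell_{j,1}|^2}{\ell_{j,1}}\\
&\le1+2e^{B/2}\{\cosh(4\lambda_j)+\cosh\lambda_j-2\}\le1+C\lambda_j^2 .
\end{align*}
Multiplying over $j$ gives $E^0(|\mathcal L_t|^2/\mathcal L_1)\le\exp(Cm\kappa_0^2)$.

By Eq.~(\ref{eq:post}), $E(Y_i^k\mid v)=\mu_k\rho^{kq}$, where $\rho=\exp\{\psi_i/(1+\psi_i)\}$ and the numbers $\mu_k\in[c,C]$ do not depend on $q$, $t$ or the signs. Define
\[
f_q(t)=E^0[\mathcal L_t\,\Xi_q],\qquad \Xi_q=\hat M-(\Y)^2+2\mu_1\rho^q\,\Y-\mu_2\rho^{2q}.
\]
For $t\in[1,2]$, $f_q(t)$ is an average of conditional biases, so $|f_q(t)|\le\mathsf b$. Since $E^0(\mathcal L_1\Xi_q^2)\le CV$, the Cauchy--Schwarz inequality gives
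\[
E^0|\mathcal L_t\,\Xi_q|\le A:=C\sqrt V\exp(Cm\kappa_0^2),\qquad |t|\le4 .
\]
The mean value inequality then supplies an integrable majorant on compact subsets of $\{|t|<4\}$, so $f_q$ is holomorphic there.

Let $\omega\in(0,1)$ be the harmonic measure of the slit $[1,2]$, seen from $0$, in the domain $\{|t|<3\}\setminus[1,2]$. It is an absolute constant. The two-constants theorem (Ransford (1995), Sec.~4.3) bounds $\log|f_q(0)|$ by the average of the boundary bounds with weights $\omega$ and $1-\omega$. Thus $|f_q(0)|\le\mathsf b^\omega A^{1-\omega}$.

On the other hand, $\mathcal L_0=1$ and $E^0$ does not depend on $q$, so
\[
f_1(0)-(1+\rho)f_0(0)+\rho f_{-1}(0)=-\mu_2(\rho-1)^2(\rho+1)/\rho .
\]
The right side is bounded away from zero. Hence $c\le\mathsf b^\omega A^{1-\omega}$, which gives the claim.
\end{proof}

Consider the estimators whose conditional second moment is at most a fixed, sufficiently large constant. In the setting of Theorem~\ref{thm:lower}, Theorems~\ref{thm:main} and~\ref{thm:lower} give
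\[
c\,e^{-Cm\kappa_0^2}\le\inf_{\hat M}\ \sup_{\cP(\kappa_0)}|E_z\hat M-\MSPE(z)|\le Ce^{-cm\kappa_0^2}.
\]
The same bounds hold if the infimum is restricted to exactly unbiased estimators. The conditional bias can thus tend to zero if and only if $m\kappa_0^2\to\infty$. It can be $O(m^{-1})$ only if $m\kappa_0^2\ge c\log m$ for large $m$.

\subsection{Conditional Variance}

Since $G^*$ depends on $w_i$, the conditional variance of $\mspe$ does not in general tend to zero. The next result shows that this variance cannot be avoided.

\begin{theorem}\label{thm:var}
Let $m\to\infty$ with $m\kappa_0^2\to\infty$, and suppose that $\sup_{\cP(\kappa_0)}|E_z\hat M-\MSPE(z)|\to0$. Along any sequence of parameters in $\cP(\kappa_0)$ with $|W_i|\le B-1$,
\[
\liminf_{m\to\infty}\{\mathrm{Var}_z(\hat M)-\mathrm{Var}_z(\mspe)\}\ge0 .
\]
\end{theorem}

\begin{proof}
It suffices to consider subsequences along which $E_z\hat M^2$ is bounded. For $x\in\mathbb C^p$ put
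\[
f_m(x)=E_z[(\hat M-G^*)\exp(x^\top\eta_i-x^\top\Sigma_ix/2)].
\]
By the Cauchy--Schwarz inequality, these entire functions are locally uniformly bounded.

For real $x$, $f_m(x)$ is the conditional mean of $\hat M-G^*$ when $W_i$ is replaced by $W_i+\Sigma_ix$. This replacement changes neither $\kappa$ nor the function $G^*$. For $|x|\le1/B$ the new parameter is still in $\cP(\kappa_0)$, so $f_m(x)\to0$ by the hypothesis and Theorem~\ref{thm:main}(b) and (c). An entire function that vanishes on a real ball is zero. By Montel's theorem, $f_m\to0$ uniformly on compact sets.

Given $z_i=z$, $G^*$ is a linear combination of three functions $\exp(x^\top\eta_i)$, with bounded coefficients and bounded $x$. Hence $\mathrm{Cov}_z(\hat M-G^*,G^*)\to0$, and so $\mathrm{Var}_z(\hat M)\ge\mathrm{Var}_z(G^*)+o(1)$. By Theorem~\ref{thm:main}(c), $\mathrm{Var}_z(G^*)=\mathrm{Var}_z(\mspe)+o(1)$.
\end{proof}

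\section{Discussion}\label{sec:dis}

In the log-transformed Fay--Herriot model with functional measurement error, one MSPE estimator can be exactly unbiased, have the optimal order of exponent in its conditional bias, and have asymptotically minimal conditional variance. The quantity that governs conditional accuracy is $m\kappa^2$, which is much smaller than $m$ when the covariates are weak.

The results are theoretical, and we have not run simulations. The cutoffs and the average over partitions in Eq.~(\ref{eq:mspe}) were chosen for the proof, and they would be expensive to compute. By Lemma~\ref{lem:null}, any smooth, compactly supported substitute for $\chi_{\cP_k}g_k$ preserves exact unbiasedness, so simpler versions can be explored without losing that property. Like the jackknife and the bootstrap, the estimator is not guaranteed to be nonnegative. The proofs rely on normality and on known $\psi_j$ and $\Sigma_j$. Extending them to estimated variances, and finding the sharp constant in the exponent, remain open.

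\end{document}
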